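# A Constant-Factor Bicriteria Approximation for Minimal Test Collections under Independent Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carterette, Allan and Sitaraman asked how few relevance judgments suffice to order retrieval systems by mean average precision (MAP) with high confidence. We solve this problem up to a constant factor in cost, for any fixed loss of confidence, when relevance labels are independent with known probabilities. Given a budget $B$ and a tolerance $\varepsilon$, a polynomial-time greedy policy runs $O(\varepsilon^{-10})$ rounds, each of expected cost at most $B$. Its expected confidence is at most $\varepsilon$ below that of the best adaptive policy of expected cost $B$. The factor does not depend on the numbers of documents, topics or systems, on the probabilities, or on the judging costs.

The proof has two parts: a guarantee of this kind holds for every noise-stable Boolean function, and every MAP comparison is noise stable. When many systems are compared with a baseline, the factor must depend on $\varepsilon$ unless NP = RP.

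**Categories and Subject Descriptors:** H.3.4 Systems and Software: Performance Evaluation; F.2 Analysis of Algorithms

**General Terms:** Algorithms, Measurement, Theory

**Keywords:** test collections, average precision, adaptive querying, noise stability

## 1. INTRODUCTION

A group with several retrieval systems and a new set of topics must pay for relevance judgments before it can tell which systems are better. It would like to buy only the judgments it needs. Carterette, Allan and Sitaraman [6] made this precise. They treated unjudged labels as random, defined the confidence in each comparison of two systems, and proposed a greedy rule for choosing the next document. The method is now known as Minimal Test Collections (MTC).

Their work leaves open how close an efficient method can come to the true minimum. Its optimality argument concerns one side of a sufficient stopping condition, under equal priors. It does not compare the cost of reaching a given confidence with that of the best policy.

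This comparison is difficult. The best policy is a decision tree that may be exponentially large. A difference in MAP is a sum of ratios of quadratic to linear forms. A judgment that is worthless now may become decisive after another one, so the usual analysis by diminishing returns does not apply.

We show that a different greedy rule comes within a constant factor, provided the labels are independent with known priors and a fixed loss of confidence is allowed. For example, if some policy reaches expected confidence 96% at expected cost $B$, ours reaches 95% at expected cost $O(B)$. It uses a constant number of rounds, so assessors can work in parallel.

Two results lead to this conclusion. The first concerns query algorithms in general. Querying the variables of largest *noisy influence* competes with every adaptive policy, by a factor that depends only on the tolerance and on the noise stability of the target. The second concerns average precision. Redrawing each label with probability $\eta$ changes the outcome of a MAP comparison with probability $O(\eta^{2/9})$, for all ranked lists and all independent priors.

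The work is theoretical. The constants are large, and we make no claim about savings at the scale of current collections.

## 2. PREVIOUS WORK

Pooling [24] fixes the judged set in advance, and Cormack et al. [8] order it dynamically. MTC [6] was later combined with estimated priors [5] and used in the Million Query Track [7]. Sampling methods [1, 18] estimate the measures themselves. To our knowledge, no method for MAP has been proved to approximate the cost of the best adaptive policy at a given confidence.

In stochastic Boolean function evaluation, linear threshold functions can be evaluated without error at a constant factor times the optimal cost [9, 12]. These algorithms rely on linearity, and they compete with policies that are never wrong.

The closest result that allows errors is due to Blanc, Lange and Tan [4]. Under the uniform distribution, they achieve error $O(\varepsilon)$ at $I(F)/\varepsilon^2$ times the optimal cost for error $\varepsilon$, where $I(F)$ is the total influence. For halfspaces, their intersections and MAP comparisons on $n$ variables, $I(F)$ can be of order $\sqrt n$. We remove the dependence on $n$ for these classes, allow any product distribution, and lose only additively in error. Our dependence on $\varepsilon$ is worse.

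Several of our tools are borrowed. The potential in Lemma 1 is that of the noisy-influence regularity lemma of O'Donnell, Servedio, Tan and Wan, written up by Jones [14]. Blanc et al. [3] used noisy influence as a splitting rule for decision trees. Lemma 2 is a weighted form of an argument of Schramm and Steif [22]. Combining the potential with that argument is what makes our cost linear in the optimum.

Noise stability is known for halfspaces [21], their intersections [16] and polynomial threshold functions [15], with a recent sharpening in [20]. These results do not cover MAP directly, because clearing denominators makes the degree grow with the number of topics. We use a reduction to uniform priors as in Blais et al. [2], and a division into large and small terms in the spirit of Servedio [23]. Voorhees [25] observed experimentally that system rankings survive changes of assessor.

## 3. INTUITION AND THEORY

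Treat each (topic, document) pair as a separate document $i\in\{1,\dots,n\}$. The labels $x_i\in\{0,1\}$ are independent, with known priors $p_i=\Pr(x_i=1)$. Documents with $p_i\in\{0,1\}$ count as already judged. Judging document $i$ reveals $x_i$ and costs $\kappa_i>0$.

Fix two systems and one topic. Let $u_i$ and $v_i$ be the reciprocal ranks of $i$ in the two lists, with value 0 if $i$ is not retrieved. As in [6],

$$\Delta AP=\frac{Q}{R},\qquad Q=\sum_{i\le j}c_{ij}x_ix_j,\qquad R=\sum_i x_i,$$

where $c_{ij}=\min(u_i,u_j)-\min(v_i,v_j)$ and the sums run over the topic. We set $AP=0$ when $R=0$. MAP is the average of AP over topics.

For a pair $e$ of systems, let $F_e(x)=+1$ if the first has strictly larger MAP, and $-1$ otherwise. The pairs have weights $\pi_e\ge0$ that sum to 1.

A *policy* judges documents adaptively, possibly using random coins, and then announces a verdict $h_e\in\{\pm1\}$ for each pair. Its *accuracy* is $\sum_e\pi_e\Pr(h_e=F_e)$. Let $\mathrm{OPT}(B)$ be the best accuracy of any policy of expected cost at most $B$, with no limit on computation or adaptivity.

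A *state* $\tau$ records the labels seen so far. Its confidence is

$$\mathrm{conf}(\tau)=\sum_e\pi_e\,\frac{1+|E[F_e\mid\tau]|}{2}.$$

For uniform $\pi$, this is the rank confidence of [6], computed without a normal approximation. When a policy announces the likelier verdicts, its accuracy equals its expected final confidence.

**Theorem 1.** *For any ranked lists, independent priors, costs and pair weights, and any $B>0$ and $\varepsilon\in(0,1)$, there is a randomized policy with accuracy at least $\mathrm{OPT}(B)-\varepsilon$ that judges in $O(\varepsilon^{-10})$ rounds, each of expected cost at most $B$. The implied constant is absolute. The running time is polynomial in the input size and $1/\varepsilon$.*

### 3.1 A Greedy Algorithm

Confidence is a poor measure of progress, since it may stay flat for many judgments and then jump. We measure instead how easily the outcome is changed by a small disturbance of the unjudged labels.

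An *$\eta$-resampling* $y$ of $x$ replaces each unjudged label, independently with probability $\eta$, by a fresh draw from its prior. The *noise sensitivity* of $F$ is

$$NS_\eta(F)=\Pr\big(F(x)\ne F(y)\big).$$

In state $\tau$, draw a completion $x$ from the priors and an $\eta$-resampling $y$. Let $y^i$ be $y$ with label $i$ redrawn. The weight of an unjudged document $i$ is its noisy influence,

$$s_i(\tau)=\sum_e\pi_e\,E\big[F_e(x)\big(F_e(y)-F_e(y^i)\big)\big].\tag{1}$$

Estimating this weight requires simulation but no assessor.

**Algorithm 1.** The parameters are a noise rate $\eta$, a round budget $b>0$ and a number of rounds $r$. Let $M=4n^2r^2$.

1. Repeat $r$ times:
   - For each unjudged $i$, let $\hat s_i$ be the average of $M$ independent samples of (1).
   - Maximize $\sum_i z_i\hat s_i$ subject to $0\le z_i\le1$ and $\sum_i\kappa_iz_i\le b$.
   - Judge each $i$ independently with probability $z_i$.
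2. Draw $M$ completions of the final state. For each $e$, announce the majority value of $F_e$.

With unit costs and integer $b$, a round simply judges up to $b$ documents of largest positive estimated weight.

**Theorem 2.** *Let the $F_e$ be arbitrary $\pm1$-valued functions of independent bits. Let $0<\eta\le1/2$ and $\nu=\sum_e\pi_eNS_\eta(F_e)$. For every $B\ge0$, Algorithm 1 has accuracy at least*

$$\mathrm{OPT}(B)-\nu-\frac1{2\eta}\sqrt{\frac{(1+B/b)(2\nu+\eta)}{r}}-\frac1r .$$

The proof is in Appendix A. Each round lowers the expected noise sensitivity in proportion to the weight it judges, so some round finds little weight left to buy. In such a state, no policy with a comparable budget can gain much accuracy, however it adapts.

### 3.2 MAP Comparisons Are Noise Stable

**Theorem 3.** *There is an absolute constant $C_0$ such that, for any two systems, any number of topics, any independent priors and $0<\eta\le1/2$, the MAP comparison $F$ satisfies $NS_\eta(F)\le C_0\eta^{2/9}$.*

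The proof is in Appendix B. It cannot rest on normality. If two lists differ by a swap of their first two documents, then $Q=(x_1-x_2)/2$. With priors $1/2$, $\Delta AP$ is zero half the time, however long the lists are.

It also cannot rest only on AP being a ratio of low-degree polynomials. Mean recall has that form and is unstable, if topics without relevant documents score 0. Take $2^\ell$ topics of $\ell$ documents with prior $1/2$, all retrieved by system 1 and none by system 2. Add $2^\ell-1$ fully judged topics, each worth one unit to system 2. System 1 wins exactly when each of the first $2^\ell$ topics has a relevant document. For every fixed $\eta>0$, the noise sensitivity tends to $2(e^{-1}-e^{-2})$ as $\ell\to\infty$.

Average precision avoids this because of Lemma 1 of [6]:

$$\min(c_{ii},c_{jj})\le c_{ij}\le\max(c_{ii},c_{jj}).\tag{2}$$

Indeed, $u_i\le v_i+a$ and $u_j\le v_j+a$ imply $\min(u_i,u_j)\le\min(v_i,v_j)+a$, and likewise with the inequalities reversed.

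### 3.3 Application to MAP and Other Measures

*Proof of Theorem 1.* By Theorem 3, we can choose $\eta=c\,\varepsilon^{9/2}$, with $c>0$ absolute, so that $\eta\le\varepsilon/3$ and $\nu\le\varepsilon/3$. Take

$$b=B,\qquad r=\left\lceil\frac{9}{2\eta^2\varepsilon}\right\rceil=O(\varepsilon^{-10}).$$

Each of the three losses in Theorem 2 is then at most $\varepsilon/3$. A round requires polynomially many MAP computations and one fractional knapsack problem. ∎

**Corollary 1.** *Theorem 1 also holds for the following explicitly given functions $F_e$ of independent bits, with the stated numbers of rounds:*

- *linear threshold functions, $O(\varepsilon^{-5})$;*
- *intersections of $k\ge2$ halfspaces, $O(\varepsilon^{-5}\log^2k)$;*
- *polynomial threshold functions of degree $d$, $O_d(\varepsilon^{-6})$.*

*Proof.* For uniform bits, the noise sensitivities are $O(\sqrt\eta)$ [21], $O(\sqrt{\eta\log k})$ [16] and $O_d(\eta^{2/5})$ [15]. Each class is closed under fixing variables, so Lemma 4 below extends these bounds to all independent priors. Repeat the preceding proof with $\eta$ of order $\varepsilon^2$, $\varepsilon^2/\log k$ and $\varepsilon^{5/2}$, respectively. ∎

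The first case includes comparisons by mean precision at a cutoff, DCG and rank-biased precision.

## 4. LOWER BOUNDS

### 4.1 The MTC Rule

The rule of [6] judges the document that maximizes $\max\{p_iw_i^R,(1-p_i)w_i^N\}$. Here $w_i^R$ is the amount that $i$ adds to the known part of $Q$ if it is relevant. The weight $w_i^N$ is the total magnitude of the negative coefficients it eliminates if it is nonrelevant.

**Proposition 1.** *For every even $N$, there is an instance with $N+1$ documents, unit costs and unequal priors in which $\mathrm{OPT}(1)\ge1-1/N$, but the MTC rule has accuracy at most $1/2+1/N$ after $N/2$ judgments.*

*Proof.* Use one topic. System 1 retrieves only document 0, with prior $1/2$. System 2 retrieves documents $1,\dots,N$ in order, each with prior $N^{-2}$. With probability at least $1-1/N$, all of the latter are nonrelevant, and $x_0$ decides the comparison.

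Condition on this event. Document 0 has priority $1/2$. While fewer than $N/2$ documents have been judged, the first unjudged document of system 2 has priority at least

$$(1-N^{-2})\sum_{j=N/2}^N\frac1j>\frac34\ln2>\frac12 .$$

So the first $N/2$ judgments miss document 0, and the verdict is right with probability $1/2$. ∎

### 4.2 Fixed Pools

**Proposition 2.** *For every $T\ge2$, there is an instance with two systems, $O(T)$ documents and unequal costs in which $\mathrm{OPT}(2T)=1$, but every one-round policy of expected cost at most $T^2/2$ has accuracy below $0.91$.*

*Proof.* Each of $T$ topics has a cheap document, with cost 1 and prior $1/T$, and an expensive document, with cost $T$ and prior $1/2$. Both systems rank the expensive document second. System 1 ranks the cheap document first, and system 2 ranks a known nonrelevant document first.

Then $\Delta AP$ is 0 if the cheap document is nonrelevant, 1 if it alone is relevant, and $3/4$ if both are. Add a fully judged topic with $\Delta AP=-4/5$.

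Judge all cheap documents, and then the partners of the relevant ones. This settles the comparison at expected cost $2T$.

A one-round policy of expected cost at most $T^2/2$ omits at least half of the expensive documents on average. With probability at least $1/(2e)$, exactly one cheap document is relevant and its partner is omitted. That partner decides the comparison, so the error is at least $1/(4e)>0.09$. ∎

### 4.3 Dependence on the Tolerance

The factor in Theorem 1 cannot be made independent of $\varepsilon$. The proof is in Appendix C.

**Theorem 4.** *Assume NP ≠ RP. For every $C\ge1$ there is an $\varepsilon>0$ such that no randomized polynomial-time policy always has expected cost at most $CB$ and accuracy at least $\mathrm{OPT}(B)-\varepsilon$. This holds with one topic, unit costs, and $\pi$ uniform on the comparisons of an unbounded number of systems with one baseline.*

## 5. DISCUSSION

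### 5.1 Must the Budget Be Known?

Algorithm 1 does not use $B$, and Theorem 2 holds for all $B$ at once. With unit costs we may take $b=1$ and judge one document at a time. For every $B\ge1$, a run of $O(\varepsilon^{-10}B)$ judgments then has accuracy at least $\mathrm{OPT}(B)-\varepsilon$.

### 5.2 Do the Verdicts Form a Ranking?

Pairwise verdicts can be cyclic. Suppose that $\pi$ is uniform on all pairs, that ties in MAP are broken by system index, and that every policy must announce a total order. Redefine $\mathrm{conf}(\tau)$ as the best posterior accuracy of a total order.

Appendix A uses two properties of confidence: it is convex in the posterior, and it bounds $\sum_e\pi_e(1+E[F_e]E[h_e])/2$. Both still hold. In the last step, aggregate the rankings of the sampled completions with the polynomial-time approximation scheme for Kemeny aggregation [17]. This gives Theorem 1 for total orders, in polynomial time for each fixed $\varepsilon$.

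### 5.3 Is the Collection Reusable?

The weights (1) can be estimated by sampling $e$ from $\pi$, with the same error bound. So $\pi$ may be any efficiently samplable distribution over pairs of future runs, independent of the labels. The verdict on a pair is computed when that pair arrives. The collection then competes, in the sense of Theorem 1, with the best collection built for that distribution.

## 6. CONCLUSION

Under known independent priors and a fixed tolerance in expected confidence, a test collection for MAP can be built in polynomial time at a constant multiple of the minimal cost. The property that makes this possible is noise stability, which holds even when $\Delta MAP$ is far from normal.

We do not expect the exponents $2/9$ and $10$ to be best possible. Theorem 4 leaves open a factor of $1+\varepsilon$ for a fixed number of systems. Priors that are correlated, or learned during judging, are also not covered.

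## APPENDIX

### A. Proof of Theorem 2

Given the history of any policy, the unjudged labels remain independent with their original priors. We use the orthonormal basis

$$\chi_S=\prod_{i\in S}\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}},$$

indexed by sets $S$ of unjudged documents [19]. Write $\hat F_{e,\tau}(S)$ for the coefficients of $F_e$ restricted to $\tau$, and put $\rho=1-\eta$.

Let $\nu(\tau)$ be the weighted noise sensitivity in state $\tau$. Since $E[\chi_S(y)\mid x]=\rho^{|S|}\chi_S(x)$, and redrawing label $i$ removes the terms containing $i$,

$$1-2\nu(\tau)=\sum_e\pi_e\sum_S\rho^{|S|}\hat F_{e,\tau}(S)^2,\qquad s_i(\tau)=\sum_e\pi_e\sum_{S\ni i}\rho^{|S|}\hat F_{e,\tau}(S)^2 .$$

In particular, $s_i(\tau)\ge0$. We need three lemmas.

**Lemma 1.** *If judging a fixed set $J$ takes $\tau$ to $\tau'$, then*

$$\nu(\tau)-E\,\nu(\tau')\ge\frac\eta2\sum_{i\in J}s_i(\tau).$$

*Proof.* For $S$ disjoint from $J$, orthonormality gives

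$$E\,\hat F_{e,\tau'}(S)^2=\sum_{A\subseteq J}\hat F_{e,\tau}(S\cup A)^2.$$

So in the expectation of $1-2\nu(\tau')$, the factor $\rho^{|S|}$ on $\hat F_{e,\tau}(S)^2$ is replaced by $\rho^{|S\setminus J|}$. The increase is

$$\rho^{|S|}\big(\rho^{-|S\cap J|}-1\big)\ge\eta\,|S\cap J|\,\rho^{|S|}.$$

Sum over $S$ and $e$. ∎

**Lemma 2** (after Schramm and Steif)**.** *Suppose a deterministic policy judges $i$ with probability $\delta_i$ and outputs $h\in\{\pm1\}$. If $g=\sum_{|S|=k}\hat g(S)\chi_S$ with $k\ge1$, then*

$$E[gh]^2\le\sum_i\delta_i\sum_{S\ni i}\hat g(S)^2 .$$

*Proof.* Let $\omega$ be the final state and $J$ its judged set. Restricting $g$ to $\omega$ leaves unchanged the coefficient of every $k$-set disjoint from $J$. By Parseval's identity,

$$E[g^2\mid\omega]\ge E[g\mid\omega]^2+\sum_{S\cap J=\emptyset}\hat g(S)^2 .$$

Taking expectations and using $Eg^2=\sum_S\hat g(S)^2$,

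$$E\big[E[g\mid\omega]^2\big]\le\sum_S\hat g(S)^2\Pr(S\cap J\ne\emptyset)\le\sum_S\hat g(S)^2\sum_{i\in S}\delta_i .$$

Since $\omega$ determines $h$, Cauchy–Schwarz bounds $E[gh]^2$ by the left side. ∎

**Lemma 3.** *A policy that starts in state $\tau$ and judges each remaining $i$ with probability $\delta_i$ has accuracy at most*

$$\mathrm{conf}(\tau)+\nu(\tau)+\frac12\sqrt{\frac1\eta\sum_i\delta_is_i(\tau)} .$$

*Proof.* First fix the policy's coins and a pair $e$. Write $F$ for $F_e$ restricted to $\tau$, $h$ for the verdict, and $F^{=k}$ for the degree-$k$ part of $F$. Let

$$\tilde F(x)=E[F(y)\mid x]=\sum_k\rho^kF^{=k}(x).$$

Then

$$E[Fh]=E[F]E[h]+E[(F-\tilde F)h]+\sum_{k\ge1}\rho^kE[F^{=k}h].$$

The first term is at most $|EF|$. Since $F=\pm1$ and $|\tilde F|\le1$, the second is at most

$$E|F-\tilde F|=1-E[F\tilde F]=2NS_\eta(F).$$

By Cauchy–Schwarz and Lemma 2, the third is at most

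$$\Big(\sum_{k\ge1}\rho^k\Big)^{1/2}\Big(\sum_{k\ge1}\rho^kE[F^{=k}h]^2\Big)^{1/2}\le\Big(\frac1\eta\sum_i\delta_i\sum_{S\ni i}\rho^{|S|}\hat F(S)^2\Big)^{1/2}.$$

Now use $\Pr(h=F)=(1+E[Fh])/2$. Average over $e$ and over the coins, using concavity of the square root. ∎

*Proof of Theorem 2.* Let $\tau_j$ be the state after $j$ rounds, and define

$$K(\tau)=\max\Big\{\sum_iz_is_i(\tau):\ 0\le z_i\le1,\ \sum_i\kappa_iz_i\le b\Big\}.$$

Each sample of (1) lies in $[-2,2]$, so

$$E\sum_i|\hat s_i-s_i|\le\frac{2n}{\sqrt M}=\frac1r.$$

The vector chosen by the algorithm satisfies $\sum_iz_is_i\ge K(\tau)-\sum_i|\hat s_i-s_i|$. By Lemma 1,

$$E\,\nu(\tau_j)-E\,\nu(\tau_{j+1})\ge\frac\eta2\Big(E\,K(\tau_j)-\frac1r\Big).$$

The left sides sum to at most $\nu$. Hence there is a fixed $j<r$ with

$$E\,K(\tau_j)\le\frac{2\nu+\eta}{\eta r}.\tag{3}$$

Take any competing policy of expected cost at most $B$. Run it on the same labels, charging nothing for those already in $\tau_j$. Given $\tau_j$, let $\delta_i$ be its probabilities of judging the remaining documents, and let $B'=\sum_i\kappa_i\delta_i$. Then $EB'\le B$.

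The vector $\delta/(1+B'/b)$ is feasible in the definition of $K$, so

$$\sum_i\delta_is_i(\tau_j)\le(1+B'/b)K(\tau_j).$$

Apply Lemma 3, average over $\tau_j$, and use Cauchy–Schwarz. The competitor's accuracy is at most

$$E\,\mathrm{conf}(\tau_j)+E\,\nu(\tau_j)+\frac12\sqrt{\frac{(1+B/b)\,E\,K(\tau_j)}{\eta}}.\tag{4}$$

Convexity gives $E\,\mathrm{conf}(\tau_j)\le E\,\mathrm{conf}(\tau_r)$, and Lemma 1 gives $E\,\nu(\tau_j)\le\nu$.

Finally, a verdict in step 2 loses accuracy only if it disagrees in sign with the posterior mean of $F_e$. The loss is then the absolute posterior mean, which is at most the sampling error. So the algorithm's accuracy is at least

$$E\,\mathrm{conf}(\tau_r)-M^{-1/2}\ge E\,\mathrm{conf}(\tau_r)-\frac1r.$$

Substituting (3) into (4) completes the proof. ∎

### B. Proof of Theorem 3

Here $C$ and $c$ denote positive absolute constants that may change from line to line. We use four known facts. The first three concern uniform bits.

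- **Hypercontractivity [19].** If $P$ has degree at most 2, then $\|P\|_{10}\le9\|P\|_2$.
- **Total influence [19].** Let $I(f)=\frac14\sum_iE(f(x)-f(x^{\oplus i}))^2$, where $x^{\oplus i}$ has bit $i$ flipped. Then $E(f(x)-f(y))^2\le2\eta I(f)$. If $P$ has degree at most 2, then $I(P)\le2\|P\|_2^2$.
- **Kane's bound [15, Corollary 3].** A threshold function of a quadratic polynomial has $NS_\eta\le C\sqrt\eta\,\log^C(e/\eta)$. In particular, $NS_\eta\le C\eta^{40/81}$.
- **Esseen's inequality [11].** Let $Y_t$ be independent, with independent copies $Y_t'$. Any interval of length $\lambda>0$ contains $\sum_tY_t$ with probability at most $C\lambda\big(\sum_tE\min\{(Y_t-Y_t')^2,\lambda^2\}\big)^{-1/2}$.

**Lemma 4.** *For $\eta\le1/2$, the value of $NS_\eta(F)$ under any independent priors is an average of values of $NS_{2\eta}(F)$ under priors in $\{0,\frac12,1\}$.*

*Proof.* Draw two independent labels for each document from its prior, and let a uniform bit choose which one is $x_i$. Resample the choosing bits at rate $2\eta$. Each choice switches with probability $\eta$, and a switch yields an independent draw from the prior. This is therefore an $\eta$-resampling of $x$.

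Now condition on the pairs of labels. A document whose two labels agree is fixed. Every other document is a uniform bit resampled at rate $2\eta$. ∎

From now on all priors lie in $\{0,\frac12,1\}$, and $0<\eta\le1$.

**Lemma 5.** *Let $Y$ be $\Delta AP$ for one topic, with mean $\bar Y$ and variance $\sigma^2$. Then:*

*(a) $E|Y-\bar Y|^{10}\le C\sigma^{10}$;*

*(b) $E(Y(x)-Y(y))^2\le C\eta\sigma^2$;*

*(c) for each $\theta$, the event $Y>\theta$ is a threshold function of a polynomial of degree at most 2.*

*Proof.* We start with (c). Note that $Q=0$ when $R=0$. If $\theta\ge0$, the event is $Q-\theta R>0$. If $\theta<0$, it is $Q-\theta'R\ge0$, for $\theta'\in(\theta,0)$ close enough to $\theta$.

For (a) and (b), let the topic have $\ell$ unjudged documents and $R_0$ known relevant ones. Both claims are immediate if $\ell\le1$, so assume $\ell\ge2$. Put

$$\mu=R_0+\ell/2,\qquad P=Q-\bar YR,\qquad\beta=\|P\|_2/\mu .$$

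The polynomial $P$ has degree at most 2. We have $Y-\bar Y=P/R$ when $R>0$, and $P=0$ when $R=0$. Since $R\le2\mu$, it follows that $\beta\le2\sigma$. So it suffices to prove both bounds with $\beta$ in place of $\sigma$.

We first show that at every point

$$|Y-\bar Y|\le2(\ell+1)^2\beta.\tag{5}$$

The polynomial $P$ has at most $(\ell+1)^2$ Fourier coefficients, so $\|P\|_\infty\le(\ell+1)\mu\beta$. If $R>0$, then $\mu/R\le1+\ell/2$, and (5) follows.

If $R=0$, then $R_0=0$ and we must bound $|\bar Y|$. Take two unjudged documents, numbered 1 and 2. When the relevant set is $\{1\}$, $\{2\}$ or $\{1,2\}$, the values of $P$ are

$$c_{11}-\bar Y,\qquad c_{22}-\bar Y,\qquad(c_{11}-\bar Y)+(c_{22}-\bar Y)+c_{12}.$$

Hence $|c_{12}|\le3\|P\|_\infty$. By (2), also $|c_{12}-\bar Y|\le\|P\|_\infty$. Therefore

$$|\bar Y|\le4\|P\|_\infty\le2\ell(\ell+1)\beta,$$

which proves (5).

Call $x$ *good* if at least $\ell/4$ of the unjudged documents are relevant. Then $R\ge\mu/2$. By Hoeffding's inequality, $x$ fails to be good with probability at most $e^{-\ell/8}$. Thus

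$$E|Y-\bar Y|^{10}\le(2/\mu)^{10}E|P|^{10}+e^{-\ell/8}\big(2(\ell+1)^2\beta\big)^{10}\le C\beta^{10},$$

which proves (a).

If $x$ and $x'=x^{\oplus i}$ are both good, then

$$|Y(x)-Y(x')|\le\frac{2|P(x)-P(x')|}{\mu}+\frac{4|P(x')|}{\mu^2}.$$

These pairs contribute at most

$$\frac{8I(P)}{\mu^2}+\frac{8\ell\|P\|_2^2}{\mu^4}\le32\beta^2$$

to $I(Y)$. By (5), the other pairs contribute at most $8\ell(\ell+1)^4e^{-\ell/8}\beta^2\le C\beta^2$. So $I(Y)\le C\beta^2$, which proves (b). ∎

Let $Y_t$ be $\Delta AP$ for topic $t$, with mean $\bar Y_t$ and variance $\sigma_t^2$.

**Lemma 6.** *For any set $A$ of topics, an interval of length $\lambda>0$ contains $\sum_{t\in A}Y_t$ with probability at most*

$$C\lambda\Big(\sum_{t\in A}\min\{\sigma_t^2,\lambda^2\}\Big)^{-1/2}.$$

*Proof.* The difference $Y_t-Y_t'$ has second moment $2\sigma_t^2$. By Lemma 5(a), its fourth moment is at most $C\sigma_t^4$. The Paley–Zygmund inequality gives $\Pr(|Y_t-Y_t'|\ge\sigma_t)\ge c$. Now apply Esseen's inequality. ∎

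The remaining argument treats the topics of largest variance one at a time. The other topics are treated together, since resampling them rarely moves the sum across zero.

*Proof of Theorem 3.* The comparison is determined by whether $Z=\sum_tY_t$ is positive. Number the topics so that $\sigma_1\ge\sigma_2\ge\cdots$, and put $L=\lceil\eta^{-4/9}\rceil$.

Pass from $x$ to $y$ by resampling topics $1,\dots,L$ one at a time, and then all remaining topics together. Every intermediate vector has the prior distribution. So $NS_\eta(F)$ is at most the sum, over these steps, of the probability that $F$ changes.

*A topic $t\le L$.* We may assume $\sigma_t>0$. Condition on the other topics, and write $Z=(Y_t-\bar Y_t)+W$. By Lemma 5(c) and Kane's bound, the conditional probability of a change is at most $C\eta^{40/81}$.

A change also requires $|Y_t-\bar Y_t|\ge|W|$ before or after resampling. If $|W|\ge j\sigma_t$ with $j\ge1$, this has probability at most $Cj^{-10}$, by Lemma 5(a).

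There are $t-1$ earlier topics, each of variance at least $\sigma_t^2$. So Lemma 6 gives, for every integer $j\ge0$,

$$\Pr\big(j\sigma_t\le|W|<(j+1)\sigma_t\big)\le C/\sqrt t.$$

For $t=1$ this bound is trivial. The probability of a change at step $t$ is therefore at most

$$\frac C{\sqrt t}\Big(\eta^{40/81}+\sum_{j\ge1}\min\{\eta^{40/81},j^{-10}\}\Big)\le\frac{C\eta^{4/9}}{\sqrt t}.$$

Together, the steps $t\le L$ contribute at most $C\eta^{4/9}\sqrt L$.

*The remaining topics.* Let $V^2=\sum_{t>L}\sigma_t^2$. We may assume $V>0$. The change $D$ in $Z$ is a sum of independent terms of mean zero, so $ED^2\le C\eta V^2$ by Lemma 5(b).

Put $\lambda=\eta^{1/3}V$. If $F$ changes, then $|D|>\lambda$ or $|Z|\le\lambda$. The first event has probability at most $C\eta^{1/3}$, by Chebyshev's inequality.

For the second, $\sum_t\min\{\sigma_t^2,\lambda^2\}$ is at least $L\lambda^2$ if $\sigma_L\ge\lambda$, and at least $V^2$ otherwise. By Lemma 6,

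$$\Pr(|Z|\le\lambda)\le C\big(L^{-1/2}+\eta^{1/3}\big).$$

Altogether,

$$NS_\eta(F)\le C\big(\eta^{4/9}\sqrt L+L^{-1/2}+\eta^{1/3}\big)\le C\eta^{2/9}.$$

Lemma 4 extends this to all independent priors. ∎

### C. Proof of Theorem 4

We use the theorem of Dinur et al. [10], in the bounded-degree form given in [13, Theorem 5]. For every $k\ge3$ there is a $D$ such that, for $k$-uniform hypergraphs with $N$ vertices and maximum degree at most $D$, it is NP-hard to distinguish these cases:

- some vertex cover has size at most $3N/k$;
- every vertex cover has size at least $N/2$.

Choose an integer $k\ge48C$, and set

$$p=\frac1{kD},\qquad\varepsilon=\frac{p^k}{8D},\qquad B=\frac{6N}k .$$

Create one document of prior $p$ for each vertex, and $k-1$ known relevant documents. The baseline retrieves exactly the known documents. For each edge $e$, one system retrieves exactly the vertices of $e$.

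The baseline's AP has numerator $k-1$. System $e$ has numerator $k$ if all its documents are relevant, and at most $k-1$ otherwise. The denominators agree. So $F_e=+1$ exactly when all vertices of $e$ are relevant.

Suppose there is a cover of size at most $3N/k$. Judge it, and then judge the at most $kD$ neighbors of each relevant cover vertex. This determines every $F_e$ at expected cost at most $(3N/k)(1+pkD)=B$. Hence $\mathrm{OPT}(B)=1$.

Now run the supposed policy on labels that we draw ourselves. In the case just considered, it judges at most $CB\le N/8$ vertices in expectation and has error at most $\varepsilon$.

If no vertex of $e$ is judged, either verdict on $e$ is wrong with conditional probability at least $p^k$. There are at most $DN$ edges, so the expected number of such edges is at most $\varepsilon DN/p^k=N/8$.

Add one vertex from each such edge to the judged set. The result is a vertex cover of expected size at most $N/4$. By Markov's inequality, its size is below $N/2$ with probability at least $1/2$.

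In the other case, no cover of size below $N/2$ exists. This distinguishes the two cases in randomized polynomial time with one-sided error, so NP = RP. ∎
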